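# What a linear Hawkes network forgets about its input

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Hawkes network maps the statistics of its input spike trains to those of its output. We ask when this mapping can be inverted, for a known, stable, excitatory network whose inputs have bounded mean rates and arbitrary correlations. The obstacle is the set of frequencies where the afferent transfer matrix loses column rank. If this set is nonempty but has arbitrarily long gaps, the input moment of order $p$ is determined by the output moments up to order $2p$, and not by those up to order $2p-1$. This holds for inputs without multiple spikes, under moment conditions on inputs and kernels.

Our main result concerns whole laws. Let the transfer matrix have full column rank at some frequency, and let the afferent kernels be integrable against $e^{\rho(t)}$, with $\rho(t)/t$ nonincreasing and $\rho(t)/\sqrt t$ nondecreasing. If $\int_1^\infty\rho(t)t^{-2}dt=\infty$, two inputs give the same output law exactly when they can be coupled to differ by finitely many periodic spike patterns whose drives are constant and cancel. For one input neuron this gives an arithmetic criterion for invertibility. Whenever the integral converges, the conclusion fails for some kernel. The same threshold decides whether bounded-density tilings of the line by a function supported on a half-line must be finite unions of arithmetic progressions.

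## 1 Introduction

Whatever a population of neurons conveys to the rest of the brain has to survive the synapses and the spiking noise of the next population. Before asking how well a feature of spike trains is transmitted, one can ask whether it is transmitted at all. The linear Hawkes process (Hawkes 1971) is a good model in which to settle this, because its statistics can be computed at every order (Jovanović et al. 2015).

Gilson and Pfister (2018) drove such a network with arbitrarily correlated spike trains and viewed it as a mapping from input moments to output moments. In their description, the afferent kernels act on the moment of order $p$ by a convolution in each of its $p$ time variables. Here we ask which inputs this mapping confuses. Recent work on identifiability asks whether recurrent excitation can be told apart from a hidden drive (Jung and Lee 2026; Petrillo 2026). In our problem the network is known and the input is the unknown.

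The question is nontrivial as soon as the Fourier transform of an afferent kernel has a real zero, which we call a notch. Two equal synaptic contacts with different delays already create infinitely many notches. The convolution then has a null space at every order. However, spikes come in whole numbers, and this ties their frequencies together.

The closest earlier work is about tilings. A spike train whose filtered version is constant is a tiling of the line by translates of the kernel. Leptin and Müller (1991) and Kolountzakis and Lagarias (1996) proved that, for a compactly supported kernel, such a train is a finite union of arithmetic progressions if it has bounded density. Their method requires that there be $O(R)$ notches below frequency $R$, which exponential decay does not ensure. In the other direction, Kolountzakis and Lev (2021) used the quasicrystals of Kurasov and Sarnak (2020) to build aperiodic tilings by functions supported on a half-line. To our knowledge, the decay rate that separates the two behaviours was not known.

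We prove three theorems, all for stable excitatory networks.

- Theorem 1 finds how many output moments are needed to recover an input moment, when the notches leave long gaps.
- Theorem 2 describes all pairs of inputs with the same output law, under a rank condition, for kernels that decay exponentially or almost so. Only periodic patterns are lost.
- Theorem 3 shows that the decay condition is optimal. For example, decay like $e^{-t/\log^\beta t}$ is sufficient exactly when $\beta\le1$.

We then apply the same arguments to tilings.

## 2 Results

An input population of $m$ neurons feeds a network of $n$ neurons. Time runs over $\mathbb R$, and stationarity is not assumed.

**Definition 1 (Input).** An input is a random vector $x=(x_1,\dots,x_m)$ of locally finite counting measures such that

$$\sup_{k,t}\ \mathbb E\big[x_k([t,t+1])^q\big]<\infty\tag{1}$$

holds for $q=1$. It has *order $q$* if (1) holds for that $q$. It is *simple* if no $x_k$ has two spikes at the same time. Distinct neurons may fire together.

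**Definition 2 (Hawkes network).** The afferent kernels $\gamma_{ik}$ and the recurrent kernels $\epsilon_{ij}$ are nonnegative, integrable and zero for $t\le0$. The matrix $\int\epsilon$ has spectral radius less than 1. The driving intensity $\lambda:\mathbb R\to\mathbb R_+^n$ is deterministic and bounded. Given $x$, the output $y$ has conditional intensity

$$\nu=\nu^0+\epsilon*y,\qquad \nu^0=\lambda+\gamma*x.\tag{2}$$

It is constructed as in Hawkes and Oakes (1974). Each point $(j,t)$ of a Poisson process with intensity $\nu^0$ founds an independent cluster $C_{j,t}$, which includes the founder. Within a cluster, a spike of neuron $j$ has Poisson offspring in neuron $i$ with intensity $\epsilon_{ij}$. We call $\gamma*x$ the *drive* of $x$.

**Notation.** We write $y[f]=\sum_i\int f_i\,dy_i$, and similarly for other vectors of measures or densities. The moments are the measures $X^p=\mathbb E\,x^{\otimes p}$ and $Y^p=\mathbb E\,y^{\otimes p}$. The adjoint of the convolution by $\gamma$ is

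$$(\gamma^\dagger f)_k(t)=\sum_i\int\gamma_{ik}(s)f_i(t+s)\,ds,$$

and likewise for $\epsilon$. We put $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$. The *spectrum* of a tempered distribution is the support of its Fourier transform. For $E\subset\mathbb R$, the number of points in $E\cap[-R,R]$ is $N_E(R)$. The set of *notches* is the closed symmetric set

$$Z_\gamma=\{\omega\in\mathbb R:\ \operatorname{rank}\hat\gamma(\omega)<m\}.$$

We first show that spiking and recurrence lose nothing. For $\epsilon=0$, this is the classical fact that a Cox process determines the law of its intensity.

**Proposition 1 (Reduction to the drive).** *Let $x$ and $x'$ be two inputs.*

*(a) Their outputs have the same law if and only if they can be coupled so that $\gamma*x=\gamma*x'$ almost surely.*

*(b) If both have order $q$, their outputs have the same moments up to order $q$ if and only if their drives do.*

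**Proof of Proposition 1:** Let $\mathcal W$ be the space of continuous vector functions with

$$\|f\|_{\mathcal W}=\int\max_{i,\,|s|\le1}|f_i(t+s)|\,dt<\infty.$$

The series $\sum_r(\epsilon^\dagger)^r$ converges on $\mathcal W$. For an input of order $q$, Minkowski's inequality bounds the $L^q$ norms of $x[f]$ and $\nu^0[f]$ by a multiple of $\|f\|_{\mathcal W}$.

(a) For $f\ge0$, put $u_j(t)=1-\mathbb E\,e^{-C_{j,t}[f]}$. The cluster construction gives

$$\mathbb E\,e^{-y[f]}=\mathbb E\,e^{-\nu^0[u]},\qquad 1-u=e^{-f-\epsilon^\dagger u}.\tag{3}$$

The second equation has only one solution with values in $[0,1]$, since any two solutions satisfy $|u-u'|\le\epsilon^\dagger|u-u'|$.

Fix a continuous, compactly supported $\varphi\ge0$ and let $\psi=\sum_{r\ge1}(\epsilon^\dagger)^r\varphi$. For small $0<s<s'$, the function $u=s\varphi+s'\psi$ solves the second equation in (3) with

$$f=-\log(1-u)-\epsilon^\dagger u\ \ge\ s\varphi+(s'-s)\epsilon^\dagger\varphi\ \ge\ 0.$$

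The output law therefore determines the Laplace transform of $(\nu^0[\varphi],\nu^0[\psi])$ on an open set, and by analyticity on the whole quadrant. Hence it determines the law of the drive. If two drives have the same law, we couple the inputs by drawing the drive first and then drawing $x$ and $x'$ from their conditional laws. The converse follows from Definition 2.

(b) For $f\in\mathcal W$, put $u^{(r)}_j(t)=\mathbb E\,C_{j,t}[f]^r$. Subcritical cluster sizes have moments of all orders, so $u^{(r)}\in\mathcal W$. Given $x$, the cumulant of order $r$ of $y[f]$ is $\nu^0[u^{(r)}]$. With $\mathcal P_p$ the set of partitions of $\{1,\dots,p\}$, we get for $p\le q$

$$\mathbb E\,y[f]^p=\sum_{\Phi\in\mathcal P_p}\mathbb E\prod_{S\in\Phi}\nu^0\big[u^{(|S|)}\big].\tag{4}$$

So the moments of $\nu^0$ determine those of $y$.

Conversely, take $f=\varphi-\epsilon^\dagger\varphi$ with $\varphi\in\mathcal W$, so that $u^{(1)}=\varphi$. The partition into singletons contributes $\mathbb E\,\nu^0[\varphi]^p$, and every other term involves a moment of $\nu^0$ of order less than $p$. Induction and polarization recover the moments of $\nu^0$. These are equivalent to the moments of the drive because $\lambda$ is deterministic. □

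**Remark 1.** In the version of Gilson and Pfister (2018) that we follow, the recurrent mapping (their Theorem 2) amounts to replacing $u^{(r)}$ by $(u^{(1)})^r$ in (4). This omits the fluctuations of the clusters. For one neuron with constant $\lambda$ and no input, it gives the diagonal of $Y^2$ the weight $\lambda$, whereas this weight must be the firing rate $\lambda/(1-\int\epsilon)$. We do not use that formula.

### 2.1 Recovering the input moments

**Example 1 (A rhythm at a notch).** Let $m=n=1$ and $\gamma(t)=(1-t)^2e^{-t}$ for $t>0$. Then $\hat\gamma(\omega)=(1-\omega^2)/(1+\mathrm i\omega)^3$ and $Z_\gamma=\{-1,1\}$. Poisson inputs with rates $1$ and $1+\cos t$ produce the same output rate. For the second input, however, the drive has variance $\gamma^2*(1+\cos)$. This oscillates, because $\widehat{\gamma^2}(1)=(-3+4\mathrm i)/(2+\mathrm i)^5\ne0$. The rhythm returns at order 2, carried by the atomic contribution on the diagonal of $X^2$.

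The same doubling occurs at every order.

**Theorem 1 (Inverting the mapping for moments).** *Suppose that $\int t^r\gamma_{ik}(t)\,dt<\infty$ for all $r\ge0$ and all $i,k$. Let $p\ge1$, and consider simple inputs of order $2p$.*

*(a) If $Z_\gamma$ is empty, then $Y^1,\dots,Y^p$ determine $X^p$.*

*(b) If $\mathbb R\setminus Z_\gamma$ contains arbitrarily long intervals, then $Y^1,\dots,Y^{2p}$ determine $X^p$.*

*(c) If $Z_\gamma$ is not empty, there are two inputs with the same $Y^1,\dots,Y^{2p-1}$ and different $X^p$.*

**Proof of Theorem 1:** Call a Schwartz function $g$ *readable* if $\hat g$ has compact support disjoint from $Z_\gamma$. Let $e_k$ be the $k$th basis vector and $\hat\gamma^{\mathsf H}$ the conjugate transpose of $\hat\gamma$. Since $\hat\gamma$ is smooth, the formula

$$\hat\varphi=\hat g\ \hat\gamma\,(\hat\gamma^{\mathsf H}\hat\gamma)^{-1}e_k$$

defines a Schwartz function with $\gamma^\dagger\varphi=ge_k$. Thus $x_k[g]=(\gamma*x)[\varphi]$. By Proposition 1, for $q\le 2p$ the moments $Y^1,\dots,Y^q$ determine the joint moments up to order $q$ of all the variables $x_k[g]$ with $g$ readable.

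(a) In this case the readable functions are dense in the Schwartz space.

(b) Let $g$ and $h$ be Schwartz functions with compact spectra. There are intervals $J$ of arbitrarily large length such that $ge^{\mathrm i\omega t}$ and $he^{-\mathrm i\omega t}$ are readable for all $\omega\in J$. As in Wiener's lemma on the atoms of a measure,

$$\frac1{|J|}\int_J x_k[ge^{\mathrm i\omega t}]\;x_k[he^{-\mathrm i\omega t}]\,d\omega\ \longrightarrow\ x_k[gh]\qquad(|J|\to\infty).\tag{5}$$

Indeed, the left side is a sum over pairs of spikes $(t,t')$, the average of $e^{\mathrm i\omega(t-t')}$ tends to zero unless $t=t'$, and $x_k$ is simple. The left side is also bounded in modulus by $x_k[|g|]\,x_k[|h|]$.

Multiply $p$ expressions of the form (5) and take expectations. By dominated convergence, $Y^1,\dots,Y^{2p}$ determine $\mathbb E\prod_{r=1}^px_{k_r}[g_rh_r]$. Now take $h_r(t)=h(\eta t)$ with $h(0)=1$ and let $\eta\to0$. We conclude by density, as in (a).

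(c) Take $\omega\in Z_\gamma$ and a null vector $v$ of $\hat\gamma(\omega)$, scaled so that $\mu(t)=\operatorname{Re}(ve^{\mathrm i\omega t})$ is nonzero and $|\mu_k|\le1$. Then $\gamma*\mu=0$. Given a random amplitude $A\in[-1,1]$, let the $x_k$ be independent Poisson processes with rates $1+A\mu_k(t)$.

Given $A$, the cumulant of order $r$ of $(\gamma*x)[\varphi]$ is

$$\sum_k\int(\gamma^\dagger\varphi)_k^{\,r}\,(1+A\mu_k)\,dt.$$

It is affine in $A$, and it does not depend on $A$ when $r=1$. A partition of at most $2p-1$ indices has at most $p-1$ blocks that are not singletons. Hence the moments of the drive up to order $2p-1$ depend only on the first $p-1$ moments of $A$.

In contrast, the conditional input moment of order $p$ is a polynomial in $A$ with leading term $A^p\mu^{\otimes p}$. It remains to choose two laws for $A$ whose moments first differ at order $p$. The densities $(1\pm P_p)/2$, with $P_p$ the Legendre polynomial, have this property. □

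### 2.2 Recovering the input law

When the notches leave no long gaps, information can be lost at all orders.

**Example 2 (Two contacts).** Let $\gamma(t)=g(t)+g(t-1)$ for any kernel $g$. An input firing at the even integers and an input firing at the odd integers have the same drive, namely $\sum_{j\in\mathbb Z}g(t-j)$.

We will show that all losses are of this periodic kind when the kernels decay fast enough.

**Definition 3 (Patterns).** A *signed train* is a locally finite sum of Dirac masses with integer coefficients. A *pattern* is a signed train, or a vector of signed trains, that is invariant under some nonzero time shift. An *arithmetic progression* is a set $t_0+T\mathbb Z$ with $T>0$.

**Definition 4 (Decay profiles).** A *profile* is a function $\rho$ on $[0,\infty)$, zero at $0$ and positive elsewhere, such that $\rho(t)/t$ is nonincreasing and $\rho(t)/\sqrt t$ is nondecreasing. It is *fast* if

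$$\int_1^\infty\frac{\rho(t)}{t^2}\,dt=\infty,\tag{6}$$

and *slow* otherwise. A function $f$ *decays with profile $\rho$* if it vanishes for $t<0$ and $\int_0^\infty|f|e^\rho<\infty$.

Profiles are increasing and subadditive. Exponential decay corresponds to the fast profiles $t/\tau$. For $\beta>0$, the profile $t/\log^\beta(e^{2\beta}+t)$ is fast exactly when $\beta\le1$.

As in the theory of tilings, we first count the notches and then identify the trains whose spectrum fits inside them.

**Proposition 2 (Number of notches).** *Let $f\neq0$ decay with a fast profile. Then the set $Z$ of real zeros of $\hat f$ is locally finite, and $\liminf_{R\to\infty}N_Z(R)/R^2=0$.*

**Proof of Proposition 2:** After multiplying $\rho$ and $f$ by small constants, we may assume that $\rho(1)\le1$ and $\int|f|e^\rho\le1$. Put $\theta(t)=\rho(t)/t$ and $L=-\log|\hat f|\ge0$. The function $\hat f$ is bounded, analytic and not identically zero in the lower half-plane. Therefore (Garnett 2007, Chapter II)

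$$\int\frac{L(\omega)}{1+\omega^2}\,d\omega<\infty.\tag{7}$$

Let $K$ be a large integer and let $1\le k\le K$. For $t\le K^3$ we have

$$t^ke^{-\rho(t)}\le t^ke^{-\theta(K^3)t}\le k!\,\theta(K^3)^{-k}.$$

For $t\ge K^3$ we have $t^k\le\exp(t^{1/3}\log t)\le e^{\rho(t)}$, because $\rho(t)\ge\rho(1)\sqrt t$. Since $\theta(K^3)\le1$, it follows that $|\hat f^{(k)}|\le k!\,\theta(K^3)^{-k}$ on $\mathbb R$.

Put $\ell_K=\theta(K^3)/e$. If an interval of length $\ell_K$ contains $k$ zeros, the remainder bound for polynomial interpolation gives, on this interval,

$$|\hat f|\le\frac{\ell_K^{\,k}}{k!}\sup|\hat f^{(k)}|\le e^{-k}.$$

Choose $K$ zeros in $[-R,R]$, if there are that many, and cover $[-R,R]$ by disjoint intervals of length $\ell_K$. Summing over the intervals gives

$$N_Z(R)\ge K\quad\Longrightarrow\quad\int_{-R-1}^{R+1}L\ \ge\ \frac{K\,\theta(K^3)}{e}.\tag{8}$$

By (6), the sequence $K\theta(K^3)$ is unbounded. So $N_Z(R)$ is finite for every $R$.

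Suppose that $N_Z(R)\ge cR^2$ for all large $R$, with $0<c\le1$. Then the integral in (8) is at least $\lfloor cR^2\rfloor\,\theta(R^6)/e$. Multiply by $R^{-3}$ and integrate over large $R$. The left side is finite by (7). The right side is infinite by (6) and the substitution $t=R^6$. This is a contradiction. □

**Remark 2.** The exponent 2 cannot be lowered, even for exponential decay. If $\sum\omega_j^{-2}<\infty$, there is a Blaschke product $B$ on $\operatorname{Re}s>-1$ that vanishes at all the points $\mathrm i\omega_j$. Then $B(s)/(s+2)$ is the Laplace transform of a function $f$ with $fe^t\in L^2(\mathbb R_+)$.

**Proposition 3 (Signed trains with sparse spectrum).** *Let $\sigma$ be a signed train such that*

$$\int\frac{d|\sigma|(t)}{1+t^2}<\infty,\qquad\liminf_{T\to\infty}\frac{|\sigma|([-T,T])}{T}<\infty.\tag{9}$$

*If its spectrum $\Omega$ is locally finite and $\liminf_{R\to\infty}N_\Omega(R)/R^2=0$, then $\sigma$ is a finite sum of patterns.*

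This auxiliary statement does not involve the network, and we prove it in the Appendix.

**Theorem 2 (Inputs with the same output law).** *Suppose that the afferent kernels decay with a fast profile and that $\hat\gamma(\omega)$ has rank $m$ for at least one real $\omega$. Two inputs $x$ and $x'$ give the same output law if and only if they can be coupled so that, almost surely,*

$$x-x'=\sigma^{(1)}+\dots+\sigma^{(J)},\qquad\gamma*\sigma^{(j)}=c_j,\qquad c_1+\dots+c_J=0.\tag{10}$$

*Here the $\sigma^{(j)}$ are patterns with pairwise incommensurable periods, and the vectors $c_j$ are constant in time. The patterns and their number $J\ge0$ may depend on the realization.*

**Proof of Theorem 2:** If (10) holds, the drives coincide, and so do the output laws.

Conversely, take the coupling given by Proposition 1 and put $\sigma=x-x'$, so that $\gamma*\sigma=0$. By (1), Tonelli's theorem and Fatou's lemma, every component $\sigma_k$ satisfies (9) almost surely. Fix such a realization.

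Choose $m$ rows of $\hat\gamma$ that are independent at some frequency. Let $f$ be the determinant of the corresponding rows of $\gamma$, with convolution as the product. Then $f\ne0$, and $f$ decays with profile $\rho$ because $\rho$ is subadditive. Cramer's rule gives $f*\sigma_k=0$ for every $k$. All these convolutions converge absolutely almost everywhere, by (9).

Since $\hat f$ is smooth with bounded derivatives, $\hat f\hat\sigma_k=0$. So the spectrum of $\sigma_k$ lies in the zero set of $\hat f$. By Propositions 2 and 3, each $\sigma_k$ is a finite sum of patterns.

Group together the patterns with commensurable periods, over all components. This writes $\sigma$ as a sum of patterns $\sigma^{(j)}$ with pairwise incommensurable periods $T_j$. The periodic functions $\gamma*\sigma^{(j)}$ add up to zero, and their spectra lie in the sets $(2\pi/T_j)\mathbb Z$, which meet only at $0$. Hence each of them is constant. □

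**Corollary 1 (Invertibility).** *Assume the hypotheses of Theorem 2.*

*(a) Suppose that, almost surely, no neuron of $x$ fires at all but finitely many points of an arithmetic progression. Then no other input law gives the same output law as $x$.*

*(b) If two different input laws give the same output law, there are $\omega_0>0$ and an integer $q\ge2$ such that*

$$k\omega_0\in Z_\gamma\quad\text{for every integer $k$ coprime to $q$.}\tag{11}$$

*(c) If $m=1$ and (11) holds, then two different simple periodic inputs give the same output law.*

For one input neuron, the mapping is thus injective exactly when (11) fails for all $\omega_0$ and $q$.

**Proof of Corollary 1:** (a) Patterns with incommensurable periods share only finitely many spike times. A positive mass in some $\sigma^{(j)}$ would therefore make a neuron of $x$ fire at all but finitely many points of a progression. Hence $x-x'\le0$. Every column of $\gamma$ is nonnegative and nonzero, so $\gamma*(x-x')=0$ forces $x=x'$.

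(b) By Theorem 2, some nonzero pattern of period $T$ has a constant drive. The nonzero frequencies in its spectrum are then notches. Take a nonzero component of this pattern. Up to the factor $1/T$, its Fourier coefficient at frequency $2\pi k/T$ is $c(k)=\sum_jn_j\zeta_j^k$, with integers $n_j$ and distinct $\zeta_j$ on the unit circle.

Choose $q\ge2$ such that every ratio $\zeta_j/\zeta_l$ that is a root of unity is a power of $\zeta=e^{2\pi\mathrm i/q}$. Grouping terms gives

$$c(k)=\sum_\alpha Q_\alpha(\zeta^k)\,w_\alpha^k,$$

where the polynomials $Q_\alpha$ have integer coefficients and no ratio of two distinct $w_\alpha$ is a root of unity. Since $c\neq0$, we have $Q_\alpha(\zeta^r)\ne0$ for some $\alpha$ and some $1\le r\le q$. By Galois conjugation, a standard step for periodic tilings, $Q_\alpha(\zeta^{rk})\neq0$ for all $k$ coprime to $q$.

The Skolem–Mahler–Lech theorem (Everest et al. 2003, Chapter 2) implies that a nonzero sequence $\sum_\alpha C_\alpha z_\alpha^k$ has finitely many zeros $k\in\mathbb Z$ if no ratio of two distinct $z_\alpha$ is a root of unity. Applying it on each residue class modulo $q$, we find that $c(rk)\ne0$ for all but finitely many $k$ coprime to $q$. Let $\ell>q$ be a prime that exceeds $|k|$ for every exception $k$. Then $\omega_0=2\pi r\ell/T$ satisfies (11).

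(c) Put $T=2\pi/\omega_0$. Convolve $\sum_{j\in\mathbb Z}\delta_{jT}$ with $\delta_0-\delta_{T/\ell}$ for each prime $\ell$ dividing $q$. The resulting pattern has masses $\pm1$, because the subset sums of the numbers $1/\ell$ are distinct modulo 1. Its Fourier coefficient at $k\omega_0$ is $T^{-1}\prod_\ell(1-e^{-2\pi\mathrm ik/\ell})$, which vanishes unless $k$ is coprime to $q$. By (11), its drive is zero. Its positive and negative parts are the two inputs. □

**Example 3 (Three contacts).** Let $\gamma(t)=g(t)+wg(t-1)+g(t-2)$, where $w\ge0$ and $g$ is a double-exponential synaptic kernel, whose Fourier transform has no real zero. Then $Z_\gamma=\{\omega:2\cos\omega=-w\}$, which is infinite for every $w\in[0,2]$. Nevertheless, the mapping is injective except when $w\in\{0,1,2\}$.

Indeed, (11) forces $e^{\mathrm i\omega_0}$ to be a root of unity, and it forces the algebraic integer $2\cos\omega_0$ to equal all its conjugates. So $w$ is an integer. Conversely, (11) holds for $w=0,1,2$ with $(\omega_0,q)=(\pi/2,2)$, $(2\pi/3,3)$ and $(\pi,2)$ respectively.

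### 2.3 Kernels with slower decay

The next spike train is a quasicrystal of the type discovered by Kurasov and Sarnak (2020). It is the response of a perfect integrate-and-fire neuron to a periodic current.

**Example 4 (An aperiodic train with discrete spectrum).** Let $x^0$ fire whenever $\phi(t)\in2\pi\mathbb Z$, where

$$\phi(t)=\int_0^t\Big(\sqrt2+\frac3{5+4\cos s}\Big)ds,\qquad\text{so that}\qquad e^{\mathrm i\phi(t)}=e^{\mathrm i\sqrt2\,t}\,\frac{2e^{\mathrm it}+1}{e^{\mathrm it}+2}.$$

The interspike intervals lie between two positive constants. Poisson's summation formula gives, in the sense of tempered distributions,

$$x^0=\frac{\phi'}{2\pi}+\sum_{k\ne0}\frac{(e^{\mathrm ik\phi})'}{2\pi\mathrm ik}.$$

The first term is $2\pi$-periodic. For $k\ge1$, the $k$th term has its frequencies in $k\sqrt2+\{0,1,2,\dots\}$. Hence $\hat x^0$ is a sum of Dirac masses on the locally finite set $\{0\}\cup\Omega_0$, where

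$$\Omega_0=\{\pm(j+k\sqrt2):\ j,k\in\mathbb Z,\ j,k\ge0\}\setminus\{0\}.$$

No Taylor coefficient of $(2z+1)/(z+2)$ vanishes, so every frequency $j+\sqrt2$ with $j\ge0$ occurs in $x^0$. It also occurs in $x^0-x^0(\cdot-2\pi)$, since $e^{-2\pi\mathrm i\sqrt2}\neq1$. These frequencies are pairwise incommensurable. Therefore neither train is a finite sum of patterns.

**Theorem 3 (The decay condition is sharp).** *Let $\rho$ be any slow profile and let $m=n=1$. There are a nonzero kernel $\gamma\ge0$ that decays with profile $\rho$, and a deterministic simple input $x$, such that $\gamma*x$ is constant and $x-x'$ is not a finite sum of patterns for some time shift $x'$ of $x$. In particular, the conclusion of Theorem 2 fails for this kernel.*

**Proof of Theorem 3:** Let $x$ be the train $x^0$ with all spike times divided by a large number $M\ge2$, and put $\Omega=M\Omega_0$. By Example 4, it suffices to construct $\gamma$ with $\hat\gamma=0$ on $\Omega$. We follow the interpolation scheme of Kolountzakis and Lev (2021, Section 4), adding weights to control decay and positivity. The constants $C$ below do not depend on $M$.

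*Separation.* Two distinct points of $\Omega_0\cap[-R,R]$ differ by some $j+k\sqrt2$ with $|j-k\sqrt2|\le2R$. Since $|j^2-2k^2|\ge1$, they are at least $1/(2R)$ apart.

Fix $\omega\in\Omega_0$ and note that $|\omega|\ge1$. The numbers $\omega(\omega'-\omega)$ with $\omega'\in\Omega_0$ and $|\omega'|\le2|\omega|$ are at least $1/4$ apart. For the remaining $\omega'$ we have $|\omega(\omega'-\omega)|\ge|\omega'|/2$. Using $N_{\Omega_0}(R)=O(R^2)$ and rescaling by $M$, we obtain

$$\sum_{\omega\in\Omega}|\omega|^{-4}\le CM^{-4},\qquad\sup_{\omega\in\Omega}\ \sum_{\omega'\in\Omega\setminus\{\omega\}}|\omega(\omega'-\omega)|^{-4}\le CM^{-8}.\tag{12}$$

*A window.* We use the construction of Ingham (1934). For each $j\ge j_0$, take $\lceil5\rho(2^{j+1})\rceil$ random variables that are uniform on $[0,2e\,2^{-j}]$, all independent. Because $\rho$ is slow, the sum of all these variables is at most 1 when $j_0$ is large.

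For $2^j\le|\xi|\le2^{j+1}$, each variable of the $j$th group has a characteristic function of modulus at most $1/e$. So one plus their total has a smooth density $w$, supported in $[1,2]$, with $|\hat w(\xi)|\le Ce^{-5\rho(|\xi|)}$. In particular,

$$|\hat w(\xi)|\le C|\xi|^{-4}e^{-4\rho(|\xi|)}.\tag{13}$$

Let $\gamma_0=w*(e^{-2\rho}\mathbf 1_{[0,\infty)})$. This kernel decays with profile $\rho$. It satisfies $|\hat\gamma_0|\le C|\hat w|$, and $\gamma_0(t)\ge e^{-2\rho(t)}$ for $t\ge2$.

*Correction.* For sequences $c$ on $\Omega$ with finite norm $\|c\|=\sum_\omega|c_\omega|e^{4\rho(|\omega|)}$, put

$$h_c(t)=\sum_{\omega\in\Omega}c_\omega\,e^{\mathrm i\omega t}\,\frac{w(t/|\omega|)}{|\omega|}.$$

For $\omega'\in\Omega$ we have $\hat h_c(\omega')=c_{\omega'}+(Uc)_{\omega'}$, where

$$(Uc)_{\omega'}=\sum_{\omega\neq\omega'}\hat w\big(|\omega|(\omega'-\omega)\big)\,c_\omega.$$

Subadditivity and $|\omega|\ge1$ give $\rho(|\omega'|)-\rho(|\omega|)\le\rho(|\omega(\omega'-\omega)|)$. By (12) and (13), the operator $U$ has norm at most $CM^{-8}$, and the restriction of $\hat\gamma_0$ to $\Omega$ has norm at most $CM^{-4}$. For large $M$, a Neumann series yields $c$ with $\hat h_c=\hat\gamma_0$ on $\Omega$ and $\|c\|\le CM^{-4}$.

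The function $h_c$ vanishes for $t\le2$. At a later time $t$, only frequencies with $|\omega|\ge t/2$ contribute, so

$$|h_c(t)|\le C\|c\|\,e^{-4\rho(t/2)}\le CM^{-4}e^{-2\rho(t)}.$$

For large $M$, the kernel $\gamma=\gamma_0-\operatorname{Re}h_c$ therefore lies between $\gamma_0/2$ and $2\gamma_0$. Since $\Omega=-\Omega$ and $\gamma_0$ is real, $\hat\gamma$ vanishes on $\Omega$. □

## 3 Relationship with tilings

A function $f$ *tiles* the line with a set $D$ if $\sum_{s\in D}f(t-s)$ is constant almost everywhere. The set has *bounded density* if it has a bounded number of points in each unit interval. The results above locate the boundary between the periodicity theorem for compact supports (Leptin and Müller 1991; Kolountzakis and Lagarias 1996) and the aperiodic examples on a half-line (Kolountzakis and Lev 2021).

**Corollary 2 (Tilings by a function supported on a half-line).** *Let $\rho$ be a profile. If $\rho$ is fast and a nonzero function that decays with profile $\rho$ tiles with a set $D$ of bounded density, then $D$ is a finite disjoint union of arithmetic progressions. If $\rho$ is slow, this fails even for nonnegative functions.*

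**Proof of Corollary 2:** Let $\rho$ be fast and let $f$ be the tile. The train $\sum_{s\in D}\delta_s$ satisfies (9), and its spectrum lies in $\{0\}\cup\{\hat f=0\}$. By Propositions 2 and 3, it is a finite sum of patterns, which we group so that their periods are pairwise incommensurable.

Each pattern shares only finitely many points with the others. Since it is periodic, all its nonzero masses equal 1. The supports are then disjoint, which proves the first statement. The second follows from Theorem 3. □

## 4 Discussion

A notch removes a frequency from the drive, yet it seldom removes information about the input. When the notches leave long gaps, the atomic contributions restore the missing part of an input moment at twice its order (Theorem 1). Under the rank and decay conditions of Theorem 2, a permanent loss requires spikes that repeat exactly and forever. Slightly heavier tails are enough to hide the aperiodic firing of a periodically forced integrate-and-fire neuron (Theorem 3). The recurrent connectivity plays no role in any of these criteria.

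Our results concern exact statistics and give no rate of estimation. The reconstruction (5) uses high frequencies, which synapses attenuate, so it should be expected to need much data.

The rank condition requires $n\ge m$. It cannot simply be dropped, since two input neurons with identical afferent kernels can exchange their spikes. We leave open the description of the losses when $m>n$. We also leave open whether finitely many output moments determine each input moment when the mapping is injective but the notches have bounded gaps, as in Example 3.

## Appendix

Here we prove Proposition 3. Related periodicity theorems are due to Meyer (1970), under a linear growth condition, and to Lev and Olevskii (2015), for uniformly discrete support and spectrum. Trains with positive masses and discrete spectrum have been described algebraically by Olevskii and Ulanovskii (2020), Wei (2026), and Alon and Kummer (2026). The last two works also use finitely generated spectral groups, and Alon and Kummer use a Hilbert polynomial argument. We need masses of both signs, so we give a complete proof. The dimension count in Step 2 follows an idea of Elek (2003).

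**Lemma.** *Let $\sigma\neq0$ be a tempered distribution such that $\sigma$ and $\hat\sigma$ are locally finite sums of Dirac masses with complex coefficients, with supports $D$ and $\Omega$. If $\liminf N_D(T)/T<\infty$ and $\liminf N_\Omega(R)/R^2=0$, then $\Omega$ is covered by finitely many arithmetic progressions.*

**Proof of the Lemma:** Write $\hat\sigma=\sum_\omega a(\omega)\delta_\omega$, with $a=0$ outside $\Omega$. For functions on $\mathbb R$, put $(a\star b)(\xi)=\sum_\omega a(\omega)b(\xi-\omega)$. All such sums below are finite.

*Step 1. There are $B>0$ and a function $b$, zero outside $[-B,B]$, such that*

$$a\star b=0,\qquad b(0)\ge\tfrac12,\qquad\sum_\xi|b(\xi)|^2\le1.\tag{14}$$

Let $T\to\infty$ along a sequence with $N_D(T)\le cT$, and put $B=4\pi c$. In the space of $L^2$ functions with spectrum in $[-B/2,B/2]$, evaluation at $t$ is represented by a vector of squared norm $2c$. Let $f_1,\dots,f_N$ be an orthonormal basis for the span of these vectors over $t\in D\cap[-T,T]$, and put $g_T=\sum_j|f_j|^2/(2c)$.

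By Bessel's inequality, $0\le g_T\le1$, and $g_T=1$ on $D\cap[-T,T]$. Moreover $\int g_T\le T/2$, and the spectrum of $g_T$ lies in $[-B,B]$.

Take a smooth $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\int\chi=1$. The function $\psi_T(t)=T^{-1}\chi(t/T)(1-g_T(t))$ vanishes on $D$. It satisfies $|\hat\psi_T|\le1$, $\hat\psi_T(0)\ge1/2$ and

$$\hat\psi_T(\xi)=\hat\chi(T\xi)-\frac1{2\pi}\int_{-B}^B\hat g_T(\eta)\,\hat\chi\big(T(\xi-\eta)\big)\,d\eta.$$

Since $|\hat g_T|\le T/2$, the function $\hat\psi_T$ tends to zero in every Schwartz seminorm on $\{|\xi|\ge B'\}$, for each $B'>B$.

Pass to a subsequence along which $\hat\psi_T$ converges at every point of the countable group generated by $\Omega$. Let $b$ be the limit on this group, and zero elsewhere. From $\psi_T\sigma=0$ we get $\hat\sigma[\hat\psi_T(\xi-\cdot)]=0$ for all $\xi$. Split $\hat\psi_T$ with a smooth, compactly supported cutoff that equals 1 on $[-B-1,B+1]$. The outer part tends to zero in the Schwartz space, and the inner part gives a finite sum. In the limit, $(a\star b)(\xi)=0$ on the group. Off the group this equality is trivial.

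Finally, let $P(t)=\sum_{\xi\in F}b(\xi)e^{\mathrm i\xi t}$ with $F$ finite. Both $\int\psi_T\overline P$ and $\int T^{-1}\chi(t/T)|P|^2$ tend to $\sum_F|b|^2$. By the Cauchy–Schwarz inequality, this limit is at most its own square root. This proves (14).

*Step 2. There is a finitely supported $v\ne0$ such that $a\star v=0$ on $I=[-2B,2B]$.*

Suppose not, and let $E=\Omega\cap[-4B,4B]$. For a finite set $F$, let $W\subset\ell^2(I)$ consist of the restrictions of $a\star v$ to $I$, for $v$ supported in $F\cap I$. Then $\dim W=|F\cap I|$, and the elements of $W$ are supported in $(F+E)\cap I$.

For $|\xi|\le B$, the identity $b\star a\star v=0$ says that $W$ is orthogonal to $\overline{b(\xi-\cdot)}$, which is supported in $I$. By (14), the diagonal entry at $\xi$ of the orthogonal projection onto $W$ is then at most $3/4$. Taking the trace of this projection gives

$$|F\cap I|\le|(F+E)\cap I|-\tfrac14\,|(F+E)\cap[-B,B]|.$$

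Replace $F$ by $F+s$ and integrate over $s\in\mathbb R$. We get $|F+E|\ge\frac87|F|$ for every finite $F$. This is impossible, because the $r$-fold sum $E+\dots+E$ has at most $(r+1)^{|E|}$ elements.

*Step 3. In fact $a\star v=0$ everywhere.*

The function $u=a\star v$ has locally finite support, vanishes on $I$ and satisfies $b\star u=0$. Suppose that its support has a point to the right of $I$. Let $\omega_1$ be the first such point, and choose $\eta>0$ with $u=0$ on $(\omega_1,\omega_1+\eta)$. Choose $\xi$ with $b(\xi)\neq0$ and $\xi<\inf\{b\ne0\}+\eta$. Then

$$(b\star u)(\xi+\omega_1)=b(\xi)\,u(\omega_1)\ne0,$$

which is a contradiction. The left side of $I$ is treated in the same way.

*Step 4. The spectrum lies on an algebraic set of dimension at most one.*

Translate $v$ so that its support has minimum $0$, and let $A$ be the maximum. We have $A>0$ because $a\neq0$. Let $\omega\in\Omega$. Evaluating $a\star v=0$ at $\omega$ and at $\omega+A$ shows that

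$$\omega-\xi\in\Omega\quad\text{and}\quad\omega+A-\xi'\in\Omega\tag{15}$$

for some $\xi>0$ and $\xi'<A$ in the support of $v$. Finitely many such steps lead from $\omega$ into $[0,A]$. So $\Omega$ and the support of $v$ generate a finitely generated subgroup of $\mathbb R$. Let $z=(z_1,\dots,z_d)$ be an isomorphism from this group onto $\mathbb Z^d$.

Multiplication by a coordinate $z_i$ is a derivation for $\star$. If $v^{\star r}\star u=0$, applying this derivation to $v^{\star(r+1)}\star u=0$ gives $v^{\star(r+1)}\star(z_iu)=0$. By induction,

$$v^{\star(r+1)}\star\big(Q(z)\,a\big)=0\qquad\text{for every polynomial $Q$ of degree at most $r$.}$$

The support of $v^{\star(r+1)}$ has extreme points $0$ and $(r+1)A$. So if $Q(z)a$ vanishes on $[0,(r+1)A]$, it can have no first nonzero value to the right of this interval and no last one to the left. In other words, if $Q(z)$ vanishes on $\Omega\cap[0,(r+1)A]$, then it vanishes on $\Omega$.

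Let $V\subset\mathbb C^d$ be the Zariski closure of $z(\Omega)$. If $\dim V\ge2$, two of the coordinates satisfy no polynomial relation on $z(\Omega)$. Counting the polynomials of degree at most $r$ in these two coordinates gives

$$N_\Omega\big((r+1)A\big)\ge\frac{(r+1)(r+2)}2\qquad\text{for all }r.$$

This contradicts the hypothesis. Hence $V$ is a finite union of points and irreducible curves.

*Step 5. These curves are lines with rational directions.*

Each curve contains infinitely many points of $z(\Omega)$. For infinitely many of them, the same $\xi$ works in (15). The translate of the curve by $-z(\xi)$ therefore meets $V$ in an infinite set, so it is again one of the curves of $V$.

Repeat this operation until some curve recurs. All the curves obtained are translates of the first one. So the first curve is invariant under translation by $z(\beta)$, where $\beta>0$ is a sum of steps. It then contains infinitely many points of a line with direction $z(\beta)$, and hence equals this line. The integer points of such a line correspond under $z$ to an arithmetic progression. □

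**Proof of Proposition 3:** We may assume that $\sigma\ne0$. Let $\omega\in\Omega$, and take a Schwartz function $\psi$ with $\hat\psi=1$ near $\omega$ and $\hat\psi=0$ near the rest of $\Omega$. Then $\psi*\sigma=Q(t)e^{\mathrm i\omega t}$ for a polynomial $Q$. By (9), $\int|\psi*\sigma|(1+t^2)^{-1}dt<\infty$, so $Q$ is constant. Thus $\hat\sigma$ is a sum of Dirac masses.

By the Lemma, $\Omega$ is covered by finitely many progressions, so $N_\Omega(R)=O(R)$. We can therefore apply the Lemma to $\hat\sigma$. It shows that the support of $\sigma$ is covered by finitely many progressions $D_j=t_j+T_j\mathbb Z$. After refining the commensurable ones to a common step and removing repetitions, any two of them share at most one point.

Fix $j$ and put $P(t)=\prod_{l\ne j}\sin\big(\pi(t-t_l)/T_l\big)$. Let $s(k)$ be the mass of $\sigma$ at $t_j+kT_j$, and let $g(k)=P(t_j+kT_j)$. The sequence $g$ is a finite linear combination of characters of $\mathbb Z$, and it has finitely many zeros.

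The measure $P\sigma$ is supported on $D_j$. Its Fourier transform is a locally finite sum of Dirac masses, and it is periodic up to the factor $e^{-\mathrm i\omega t_j}$. So $gs$ is also a finite linear combination of characters.

The characters in $g$ and $gs$ generate a finitely generated group. Let $q$ be the order of its torsion subgroup, and fix a residue class $k=k_0+qk'$. By Kronecker's theorem, on this class

$$g(k)=G(k'\vartheta),\qquad g(k)s(k)=F(k'\vartheta),$$

where $F$ and $G\ne0$ are trigonometric polynomials on a torus in which the multiples of $\vartheta$ are dense. On a ball where $G\ne0$, the continuous function $F/G$ takes integer values on a dense set, so it is constant. By analyticity, $F$ is an integer multiple of $G$ on the whole torus. Hence $s$ is constant on the residue class, apart from the finitely many zeros of $g$.

We have shown that, on each $D_j$, the train $\sigma$ agrees at all but finitely many points with a pattern supported on $D_j$. The difference between $\sigma$ and the sum of these patterns has finite support. Its Fourier transform is a continuous function supported on a locally finite set, so it is zero. □

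## References

Alon, L. and M. Kummer (2026). A characterization of uniformly discrete crystalline measures with unit weights. arXiv:2611.24286.

Elek, G. (2003). On the analytic zero divisor conjecture of Linnell. *Bull. London Math. Soc.* 35, 236–238.

Everest, G., A. van der Poorten, I. Shparlinski and T. Ward (2003). *Recurrence Sequences*. American Mathematical Society.

Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer.

Gilson, M. and J.-P. Pfister (2018). Propagation of spiking moments in linear Hawkes networks. arXiv preprint.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58, 83–90.

Hawkes, A. G. and D. Oakes (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 493–503.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

Jovanović, S., J. Hertz and S. Rotter (2015). Cumulants of Hawkes point processes. *Phys. Rev. E* 91, 042802.

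Jung, J. and K. Lee (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

Kolountzakis, M. N. and J. C. Lagarias (1996). Structure of tilings of the line by a function. *Duke Math. J.* 82, 653–678.

Kolountzakis, M. N. and N. Lev (2021). Tiling by translates of a function: results and open problems. *Discrete Analysis*; arXiv:2009.09410.

Kurasov, P. and P. Sarnak (2020). Stable polynomials and crystalline measures. *J. Math. Phys.* 61, 083501.

Leptin, H. and D. Müller (1991). Uniform partitions of unity on locally compact groups. *Adv. Math.* 90, 1–14.

Lev, N. and A. Olevskii (2015). Quasicrystals and Poisson's summation formula. *Invent. Math.* 200, 585–606.

Meyer, Y. (1970). *Nombres de Pisot, nombres de Salem et analyse harmonique*. Lecture Notes in Mathematics 117, Springer.

Olevskii, A. and A. Ulanovskii (2020). Fourier quasicrystals with unit masses. arXiv:2009.12810.

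Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

Wei, D. (2026). Fourier quasicrystals with positive integer masses are sections of Lee-Yang cycles. arXiv:2610.10652.
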